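# The Memory Cost of Utility-Independent Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-theoretic agent maintains beliefs without regard to its preferences, and consults its utility function only when it acts. A bounded-optimal agent may instead devote all of its memory to one utility function. We determine what the first design costs. We consider agents that observe an arbitrary percept stream, which they do not influence, and whose utility lies in $[0,1]$ and depends on their action and on a hidden outcome with $k$ values. Memory means writable state, and the environment's distribution is known to the designer. We show that one randomized belief state of $O(\epsilon^{-(1-1/k)}S)$ bits comes within $\epsilon$ of the best $S$-bit program, in expected utility, for every utility function. We also show that some environments require this much memory of any program, provided $S\ge\log_2(2k)$. For each fixed $k\ge2$ the bounds agree up to a constant factor. The upper bound follows from a general theorem on replacing many arbitrarily correlated sources of information by a few, chosen in advance.

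## 1. Introduction

The separation of belief from preference is among the oldest principles of agent design. One component summarizes the percepts as a probability distribution, and another chooses the action of highest expected utility. With unlimited resources the separation costs nothing, because the Bayesian posterior serves every utility function.

Russell and Subramanian (1995) argued that an agent should be judged against the best program its machine can run. They doubted, without proof, that designs derived from unbounded rationality are a good route to this *bounded optimality*. They also proposed a way to measure a design: ask how much faster, or how much larger, its machine must be for it to match the best program. Their *universal* programs pass this test for a whole family of utility functions. The members of the family, however, must rank actions in the same way and differ only in their dependence on time.

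We apply the test to the separation principle, with memory as the resource and with preferences free to vary. Consider a monitor that listens to a pump, which may be sound, worn or cracked. What the monitor should remember depends on the costs of stopping, servicing and failure. There are two ways to build it:

- *A specialist* is designed for known costs, and uses its $S$ bits in the best way for those costs.
- *A universal filter* updates its memory without knowing the costs. They are supplied after the percepts have gone by, and the monitor then maximizes expected utility.

For an outcome with $k$ values, utilities in $[0,1]$, and percepts that do not depend on the agent's actions, we establish three results.

1. A factor $O(\epsilon^{-(1-1/k)})$ in memory suffices for a universal filter to come within $\epsilon$ of every specialist. The factor is independent of $S$, of the environment and of the number of actions. The filter makes an initial random choice, and the guarantee holds in expectation for each utility function.
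2. For utilities with at most $A$ actions, the initial random choice can be removed at the cost of a further factor $O(A\log(2/\epsilon))$.
3. A factor $\Omega(\epsilon^{-(1-1/k)})$ is necessary in the worst case, for every $S\ge\log_2(2k)$. This bound makes no assumption about how the filter works.

Thus the cost of beliefs is of order $\epsilon^{-1/2}$ for a proposition and $\epsilon^{-2/3}$ for the pump. For every fixed $k$ it grows more slowly than $1/\epsilon$. Throughout the paper, unspecified constants depend only on $k$.

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 constructs universal filters, and Section 5 proves the lower bound. Section 6 draws the consequence for asymptotic bounded optimality. Two geometric lemmas are proved in the appendix.

## 2. Historical Perspective

The posterior as a sufficient state for decisions goes back at least to Åström (1965). Hellman and Cover (1970) determined the best performance of finite automata in a given hypothesis test; in our terms they studied specialists. Nayebi (2026) and Yamin et al. (2026) show that competence across tasks forces an agent's memory to preserve certain distinctions. Our question differs in that the competitors are also bounded.

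Blackwell (1953) compared sources of information by their value in all decision problems, and Le Cam (1964) introduced the approximate comparison. With two outcomes, a collection of sources has a least upper bound in Blackwell's order. With more outcomes it need not (Bertschinger & Rauh, 2014), so there is no canonical target for a universal filter to approximate. Wang (2026) characterizes, by means of lotteries over sources, when one set of sources is always more valuable than another.

The closest work is on *omniprediction* (Gopalan, Kalai, Reingold, Sharan & Wieder, 2022), where one predictor must compete with a hypothesis class under many losses. For two outcomes, Gibbs and Tibshirani (2025) combine about $1/\epsilon$ specialists, one for each threshold in a grid. Hu, Tian and Yang (2026) treat $k$ outcomes using about $\epsilon^{-(k+1)}$ samples. These papers solve learning problems, which we do not address.

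For $k\ge3$, the best earlier general bound that we know on the number of specialists to be run together comes from the standard potential argument (compare Trevisan, Tulsiani & Vadhan, 2009). While some specialist is ahead by more than $\epsilon$, add it to the collection. By Pinsker's inequality, this raises the mutual information with the outcome by at least $2\epsilon^2$ nats. Hence $(\ln k)/(2\epsilon^2)$ specialists suffice, with no lottery. We reduce the exponent from $2$ to $1-1/k$, and show that this is optimal even among filters that are not built from specialists.

Our proofs use several known devices. These are Whitney's (1934) dyadic decomposition, Auerbach's maximal-determinant basis (see Awerbuch & Kleinberg, 2008), random sparsification as used in margin bounds (Schapire, Freund, Bartlett & Lee, 1998), and sample compression (Littlestone & Warmuth, 1986). The lower bound uses the usual information argument for random access codes (Ambainis, Nayak, Ta-Shma & Vazirani, 2002). The main new step is a compression lemma for the value of information, Lemma 3.

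## 3. Environments, Filters and Utilities

### 3.1 Specifying environments and filters

**Definition 1** *Environment: a joint distribution of a finite percept sequence $O_1,\dots,O_\tau$, over a finite alphabet, and an outcome $Y\in\{1,\dots,k\}$.*

The length $\tau$ may be random. No Markov or stationarity assumption is made. The agent acts after the last percept.

The definition also covers an agent that acts at every step, provided its actions do not affect the environment. If the outcome at step $t$ is $Y_t$, draw $\tau$ independently and put $Y=Y_\tau$. A uniform $\tau$ gives average utility, and a geometric $\tau$ gives discounted utility.

**Definition 2** *An $S$-bit filter has a state in $\{0,1\}^S$, an initial state, and a rule that gives the next state from the current state and percept. The initial state and the rule may be randomized.*

As usual for automata, we count the writable state and not the transition table. The *product* of $q$ such filters runs them side by side, with independent coins, and has $qS$ bits.

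### 3.2 Performance measures

A *utility function* $U$ assigns a number $U(a,y)\in[0,1]$ to each outcome $y$ and each action $a$ in some finite set. Its *value function* is

$$f_U(p)=\max_a\sum_y p_yU(a,y),\qquad p\in\mathbb R^k.$$

This function is convex, piecewise linear, and 1-Lipschitz in the $\ell_1$ norm, which we write $\|\cdot\|$.

A *signal* $Z$ is a finite-valued random variable, jointly distributed with $Y$. Let $P_Z$ be the posterior distribution of $Y$ given $Z$. The best expected utility obtainable from $Z$ is

$$V(U,Z)=\mathbb E f_U(P_Z).$$

For a filter $F$, we write $V(U,F)$ for the value of its final state. The bounded-optimal value $V^*(U,S)$ is the supremum of $V(U,F)$ over all $S$-bit filters.

**Definition 3** *A filter $F$ is $\epsilon$-universal for $S$ bits if $V(U,F)\ge V^*(U,S)-\epsilon$ for every utility function $U$.*

An agent built on such a filter has the classical form. Its belief is the exact posterior given what it remembers, and it acts by maximizing expected utility.

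## 4. Provably Universal Filters

We will choose a few specialists and run them side by side. They must be chosen in advance, since a filter cannot be started after its percepts have passed. There are four steps:

- Express the value of additional information through second differences of the value function.
- Show that the set of tasks helped by additional information has a short approximate description.
- Deduce that information which helps a random sample of tasks also helps tasks outside the sample.
- Repeat until the remaining shortfall is small.

### 4.1 The value of information

Put $d=k-1$. Let $\mathcal P$ be the probability simplex in $\mathbb R^k$, and let $H$ be the $d$-dimensional space of vectors whose coordinates sum to zero.

A *refinement* is a pair $(P,P')$ of finite-valued random points of $\mathcal P$ with $\mathbb E[P'\mid P]=P$. The posteriors before and after an additional signal form a refinement. The *gain* of a value function $f$ is

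$$\Gamma(f)=\mathbb Ef(P')-\mathbb Ef(P)\ge0.$$

A *probe* is a pair $(c,u)\in\mathcal P\times H$. The *bend* of $f$ at this probe is

$$B_f(c,u)=f(c+u)+f(c-u)-2f(c).$$

The bend is even and convex in $u$, and it satisfies

$$0\le B_f(c,u)\le2\|u\|,\qquad |B_f(c,u)-B_f(x,u)|\le4\|c-x\|.\tag{1}$$

A *length* is a power of two $\ell\le1/(8d)$. Let $W_\ell$ be the set of points of $\mathcal P$ that have some coordinate equal to an integer multiple of $\ell$.

**Lemma 1** *For every refinement there are finitely supported measures $\mu_\ell$ on probes, one for each length, with the following properties. Each $\mu_\ell$ has mass at most $200d^3$, and its probes satisfy $c\in W_\ell$ and $\|u\|\le2dk\ell$. With $\mu=\sum_\ell\mu_\ell$, every value function $f$ satisfies*

$$\int B_f(c,u/d)\,d\mu\ \ge\ \tfrac23\,\Gamma(f),\qquad \int B_f(c,u)\,d\mu\ \le\ 60d^2\,\Gamma(f).$$

The factor $d$ between the two probe sizes leaves room to use the next lemma.

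**Lemma 2** *Consider finitely many closed convex subsets $K_i$ of $H$, each symmetric about the origin and containing a neighbourhood of it. There are at most $d$ of them whose intersection is contained in $dK_i$ for every $i$.*

### 4.2 Describing which tasks gain

Given $n$ tasks, one might expect that a suitable signal could help any chosen half of them and not the rest. The next lemma rules this out when $n$ is large.

Its exponent comes from two counts. To detect a gain of $\delta$ made of bends of size $\lambda$, about $\lambda/\delta$ random probes are enough. At resolution $\lambda$, there are only about $\lambda^{-d}$ places to put them. The smaller count is at most $\delta^{-d/(d+1)}$.

**Lemma 3** *There are constants $\gamma,C>0$ with the following property. Let $0<\delta<1$ and $n\ge C\delta^{-(1-1/k)}$, and let $f_1,\dots,f_n$ be value functions. There is a family $\mathcal T$ of at most $e^{n/10}$ subsets of $\{1,\dots,n\}$ such that, for every refinement, some random $T\in\mathcal T$ satisfies*

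$$\Pr(i\in T)\ge0.9\ \text{ if }\Gamma(f_i)\ge\delta,\qquad \Pr(i\in T)\le0.05\ \text{ if }\Gamma(f_i)\le\gamma\delta.$$

**Proof:** We first fix a set of sites that does not depend on the refinement. We then construct $T$ and count its possible values.

*Sites.* A *class* is a pair $(\ell,\lambda)$, where $\ell$ is a length and $\lambda\le4k\ell$ is a power of two. In particular $\lambda\le1$. The set $W_\ell$ is a union of $O(1/\ell)$ slices of dimension at most $d-1$. It therefore has a $(\lambda/16)$-net of size at most

$$\nu=C_1\ell^{-1}\lambda^{1-d}.$$

Fix one such net for each class. A *site* is a triple $s=(\ell,\lambda,x)$ with $x$ in that net. Define

$$K_i^s=\{u\in H: B_{f_i}(x,u)\le\lambda/2\}.$$

These sets satisfy the hypotheses of Lemma 2.

*Construction of $T$.* Take the measures given by Lemma 1. Independently for each class, draw a Poisson sample of probes with intensity $(6\lambda/\delta)\mu_\ell$. Its expected size is at most

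$$\rho=1200d^3\lambda/\delta.$$

The sum of $\rho$ over all classes is finite, so the whole sample is almost surely finite. Assign each sampled probe $(c,u)$ to a site of its class with $\|c-x\|\le\lambda/16$, and call that site *used*.

Call an index $i$ *quiet* if $u\in K_i^s$ for every sampled probe $(c,u)$, where $s$ is the site of that probe. At each used site, apply Lemma 2 to the sets $K_i^s$ with $i$ quiet. Let $R$ be the set of all indices selected in this way, at most $d$ for each used site. Put

$$T=\Big\{i:\ \bigcap_{j\in R}K_j^s\not\subseteq dK_i^s\ \text{ for some used site }s\Big\},\tag{2}$$

where an empty intersection means $H$. Given $f_1,\dots,f_n$, the set $T$ is determined by $R$ and the set of used sites. No quiet index belongs to $T$.

*Large gains.* Suppose that a probe sampled in class $(\ell,\lambda)$ has $B_{f_i}(c,u/d)\ge\lambda$. By (1), its site $s$ has $B_{f_i}(x,u/d)\ge3\lambda/4$, so $u\notin dK_i^s$. But $u\in K_j^s$ for every $j\in R$, because these indices are quiet. Hence $i\in T$.

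The powers of two not exceeding a number $b\ge0$ sum to between $b$ and $2b$. Also $B_{f_i}(c,u/d)\le4k\ell$ on the support of $\mu_\ell$, so every power of two up to this bend defines a class. The number of probes of the kind just considered is therefore Poisson with mean at least

$$\frac6\delta\int B_{f_i}(c,u/d)\,d\mu\ \ge\ \frac{4\Gamma(f_i)}\delta.$$

If $\Gamma(f_i)\ge\delta$, it follows that $\Pr(i\in T)\ge1-e^{-4}>0.95$.

*Small gains.* If $i\in T$, then $i$ is not quiet. By (1), some sampled probe then has $B_{f_i}(c,u)>\lambda/4$. The expected number of such probes is at most

$$\frac6\delta\int8B_{f_i}(c,u)\,d\mu\ \le\ \frac{2880d^2\,\Gamma(f_i)}\delta.$$

With $\gamma=10^{-5}/d^2$, this is below $0.05$ whenever $\Gamma(f_i)\le\gamma\delta$.

*Counting.* Give each site of a class the *cost* $1+\ln^+(\nu/\rho)$, where $\ln^+z=\max(0,\ln z)$. Define

$$X=\sum_{\text{classes}}\min(\nu,\rho)\,\bigl(1+\ln^+(\nu/\rho)\bigr).$$

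The expected total cost of the used sites is at most $X$. The sum of $e^{-\mathrm{cost}(s)}$ over all sites is also at most $X$.

Let $h=\delta^{1/k}$ and $D=h^{-d}=\delta^{-(1-1/k)}$. We claim that $X=O(D)$. Write $\ell=2^r\lambda$, where $r\ge-\log_2(4k)$ is an integer. Then

$$\rho=O\bigl(D\,\lambda/h\bigr),\qquad \nu=O\bigl(D\,2^{-r}(\lambda/h)^{-d}\bigr).$$

For any $\alpha\in(0,1]$, each term of $X$ is at most $\rho^{1-\alpha}\nu^\alpha/\alpha$. This is clear if $\nu\le\rho$, and otherwise follows from $1+\ln z\le z^\alpha/\alpha$.

- For $\lambda\ge h$, take $\alpha=1$. The term is $O(D\,2^{-r}(\lambda/h)^{-d})$.
- For $\lambda<h$, take $\alpha=1/(2k)$. The term is $O(D\,2^{-r/(2k)}(\lambda/h)^{1/2})$.

Both bounds sum geometrically over $r$ and over $\lambda$. Thus $X\le X_0$ for some $X_0=C_2D\ge1$.

If the used sites cost more than $20X_0$ in total, replace $T$ by the empty set. By Markov's inequality this happens with probability at most $0.05$, so both bounds in the lemma hold.

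The number of sets of sites with total cost at most $20X_0$ is at most

$$e^{20X_0}\prod_s\bigl(1+e^{-\mathrm{cost}(s)}\bigr)\le e^{21X_0}.$$

Every site costs at least 1, so $|R|\le20dX_0$. Let $\mathcal T$ consist of all sets (2) obtained from such a set of sites and an index set of at most this size. This family contains the empty set and does not depend on the refinement. For $n\ge20dX_0$,

$$\ln|\mathcal T|\le21X_0+20dX_0\ln\frac{en}{20dX_0}.$$

The right side is at most $n/10$ once $n/X_0$ exceeds a suitable constant. $\square$

### 4.3 Choosing a portfolio of signals

A *task* is a pair $(U_i,Z_i)$ consisting of a utility function and a signal. Fix a finite list of tasks, whose signals may be correlated in any way.

A *portfolio* is a set $Q$ of task indices, and $Z_Q$ is the tuple of its signals. The *shortfall* of task $i$ is

$$\sigma_i(Q)=V(U_i,Z_i)-V(U_i,Z_Q).$$

The shortfall is at most 1, does not increase as $Q$ grows, and is at most 0 when $i\in Q$.

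**Lemma 4** *Let $0<\delta<1$, and let $w$ be a distribution on tasks that all have $\sigma_i(Q)\ge\delta$. One can add $O(\delta^{-(1-1/k)})$ signals to $Q$ so that tasks of total weight at least $1/20$ have their shortfall reduced by more than $\gamma\delta$.*

**Proof:** Let $n\ge9$ be the least integer allowed by Lemma 3. Suppose that no addition of at most $n$ signals has the stated effect.

Draw tasks $i_1,\dots,i_n$ independently from $w$. Let $\mathcal T$ be the family that Lemma 3 gives for their value functions. Independently draw a uniform subset $I$ of $\{1,\dots,n\}$, and put $Q'=Q\cup\{i_t:t\in I\}$. Finally, draw $T\in\mathcal T$ for the refinement from $Z_Q$ to $Z_{Q'}$.

If $t\in I$, task $i_t$ gains at least $\delta$. So $t\notin T$ with probability at most $0.1$.

If $t\notin I$, then $i_t$ has distribution $w$ even after conditioning on $I$ and $Q'$. By supposition, it gains more than $\gamma\delta$ with probability below $0.05$. So $t\in T$ with probability at most $0.1$.

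The symmetric difference $T\triangle I$ therefore has expected size at most $0.1n$, and

$$\Pr(|T\triangle I|\le0.2n)\ge1/2.$$

On the other hand, $I$ is independent of $\mathcal T$. By Hoeffding's inequality, it lies within distance $0.2n$ of any fixed set with probability at most $e^{-0.18n}$. A union bound over $\mathcal T$ gives probability at most $e^{-0.08n}<1/2$, a contradiction. $\square$

**Theorem 1** *For any $N$ tasks and any $0<\epsilon<1$, the following hold.*

*(a) For every distribution $w$ on the tasks, some portfolio of size $O(\epsilon^{-(1-1/k)})$ has shortfall at most $\epsilon$ on at least half of the weight.*

*(b) Some portfolio of size $O(\epsilon^{-(1-1/k)}\log(2N))$ has shortfall at most $\epsilon$ on every task.*

*(c) Some lottery over portfolios of size $O(\epsilon^{-(1-1/k)})$ has $\mathbb E\max(\sigma_i,0)\le\epsilon$ for every task $i$.*

**Proof:** (a) Put $\delta_j=2^j\epsilon$, and let $J\ge0$ be the least integer with $2\delta_J\ge1$. Start with the empty portfolio, and run stages $j=J,\dots,0$. We will discard some tasks along the way. At the start of stage $j$, every retained task will have shortfall at most $2\delta_j$.

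Stage $j$ has $\lceil1/\gamma\rceil$ phases. Within a phase, call a retained task *pending* if its shortfall exceeds $\delta_j$ and has fallen by at most $\gamma\delta_j$ since the phase began. While the pending weight is positive, apply Lemma 4 with $\delta=\delta_j$ to $w$ conditioned on the pending tasks. Each application multiplies the pending weight by at most $19/20$. After $O(j+1)$ applications, that weight is at most $2^{-j-2}/\lceil1/\gamma\rceil$. At that point, discard the pending tasks and end the phase.

A task retained through the stage either reaches shortfall at most $\delta_j$ during some phase, or gains more than $\gamma\delta_j$ in every phase. In both cases it ends with shortfall at most $\delta_j$.

The total discarded weight is at most $\sum_j2^{-j-2}\le1/2$. The number of signals is at most

$$\sum_{j\ge0}O(j+1)\,(2^j\epsilon)^{-(1-1/k)}=O(\epsilon^{-(1-1/k)}).\tag{3}$$

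(b) Apply (a) to the uniform distribution on the tasks not yet served, and repeat. At most $1+\log_2N$ repetitions are needed. Take the union of the portfolios.

(c) By (a) and the minimax theorem, for each $\eta\in(0,1)$ there is a lottery over portfolios of size $O(\eta^{-(1-1/k)})$ with $\Pr(\sigma_i>\eta)\le1/2$ for every $i$.

For each $j\ge0$ with $\eta_j=2^{j-1}\epsilon<1$, draw $2j+2$ independent portfolios from the lottery for $\eta_j$. Take the union of all these portfolios. Its size is bounded as in (3), and it satisfies $\Pr(\sigma_i>\eta_j)\le4^{-j-1}$ for all $j\ge0$. Hence

$$\mathbb E\max(\sigma_i,0)\le\eta_0+\sum_{j\ge0}\eta_j4^{-j-1}=\tfrac34\epsilon.\qquad\square$$

### 4.4 From portfolios to filters

**Theorem 2** *For every environment with $k$ outcomes, every $S\ge1$ and every $0<\epsilon<1$, the following hold.*

*(a) Some filter with $O(\epsilon^{-(1-1/k)}S)$ bits is $\epsilon$-universal for $S$ bits. It selects a product of $S$-bit filters by an initial lottery.*

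*(b) For each $A$, some fixed product of $O(A\,\epsilon^{-(1-1/k)}\log(2/\epsilon))$ filters of $S$ bits has value at least $V^*(U,S)-\epsilon$ for every $U$ with at most $A$ actions.*

**Proof:** Put $\eta=\epsilon/4$. Round the entries of each utility function $U$ down to multiples of $\eta$, and identify actions whose payoffs become equal. Call the result $\tilde U$. For every filter $F$,

$$V(U,F)\ge V(\tilde U,F),\qquad V^*(U,S)\le V^*(\tilde U,S)+\eta.$$

The number $N$ of rounded utility functions is at most $2^{(1+1/\eta)^k}$. For each of them, choose an $S$-bit filter within $\eta$ of optimal. Run these filters on the same percepts with independent coins, and take their final states as the signals of $N$ tasks. A portfolio is then implemented by the product of its filters.

For (b), restrict attention to rounded utility functions with at most $A$ actions. There are at most $(1+1/\eta)^{kA}$ of these. Theorem 1(b), with accuracy $\eta$, gives a total loss of at most $3\eta$.

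For (a), take the lottery of Theorem 1(c) with accuracy $\eta$. By Hoeffding's inequality and a union bound, some list of $O(\eta^{-2}\log(2N))$ portfolios from this lottery has average shortfall at most $2\eta$ on every task. The filter picks a member of this list uniformly, stores its index, and runs the corresponding product. The index takes $O(\log(2/\epsilon))$ bits, which is within the stated bound. The total loss is at most $4\eta=\epsilon$. $\square$

The same proof works if each signal is the specialist's recommended action rather than its whole state. The table that converts the index and the recommendations into a belief then has a size that depends only on $k$ and $\epsilon$.

Theorem 1 makes no reference to automata. It applies equally to sensors, to hypotheses in an ensemble, and to decision procedures run on parallel processors.

## 5. The Memory That Beliefs Require

A designer might hope to improve on Theorem 2 by letting the specialists share their memory. In the worst case this saves only a constant factor.

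**Theorem 3** *Let $m\ge1$ and $S\ge\log_2(2k)$ be integers. There is an environment with $k$ outcomes in which every filter $F$ with at most $m^{k-1}S/6$ bits satisfies*

$$V(U,F)<V^*(U,S)-\frac1{16k\,m^k}$$

*for some utility function $U$ with $2(k-1)$ actions.*

Taking $m=\lfloor(16k\epsilon)^{-1/k}\rfloor$ shows that, for $\epsilon\le1/(16k)$, an $\epsilon$-universal filter can require $\Omega(\epsilon^{-(1-1/k)}S)$ bits.

**Proof:** Describe a belief $p$ by the coordinates $x_j=dp_j$ for $j=1,\dots,d$. Every $x\in[0,1]^d$ describes a belief. Divide this cube into $M=m^d$ equal cells. To each cell centre $c$, attach the segment with endpoints $c\pm e_1/(4m)$, where $e_1$ is the first coordinate vector.

*The environment.* The first percept is an array of independent uniform signs $\xi_{c,r}$, with one row for each centre $c$ and columns $r=1,\dots,S$. The second percept is an independent uniform position $(c^*,r^*)$ in the array. The outcome is drawn from the belief

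$$x=c^*+\xi_{c^*,r^*}\,e_1/(4m).$$

*The utilities.* For each centre $c$, let

$$g_c(x)=\max\Big\{|x_1-c_1|,\ \max_{2\le j\le d}|x_j-c_j|-\frac1{2m}\Big\},$$

omitting the second term if $d=1$. This is a maximum of $2d$ affine functions of the belief. Each takes values in $[-k,k]$ at the vertices of $\mathcal P$. Hence $(g_c+k)/(2k)$ is the value function on $\mathcal P$ of a utility function $U_c$ with $2d$ actions.

On the segment of $c$, we have $g_c(x)=|x_1-c_1|$. On the segment of any other centre $c'$, one action is optimal throughout. To see this, note that the second term is constant on that segment and equals an odd multiple of $1/(2m)$.

- If $c'_1\ne c_1$, the first term is affine on the segment and stays within $1/(4m)$ of a multiple of $1/m$. The two terms therefore never cross.
- If $c'_1=c_1$, the second term is at least $1/(2m)$, and it exceeds the first.

*The specialists.* The specialist for $U_c$ stores row $c$. When the second percept arrives, it replaces the row by the best action, which fits because $2^S\ge2d$. If $c^*\ne c$, it needs no sign to find that action. It therefore does as well as an agent that remembers everything.

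*An arbitrary filter.* Let $Z$ be the state of $F$ after the first percept, and put $\beta_{c,r}=\mathbb E[\xi_{c,r}\mid Z]$. The value of $F$ is at most that of the signal $(Z,c^*,r^*)$, whose posterior is $c^*+\beta_{c^*,r^*}e_1/(4m)$. Under $U_c$, this signal has the same expected utility as the specialist when $c^*\ne c$. The remaining case has probability $1/M$, and gives

$$V^*(U_c,S)-V(U_c,F)\ \ge\ \frac1{8kmM}\Big(1-\frac1S\sum_r\mathbb E|\beta_{c,r}|\Big).\tag{4}$$

The signs are independent, so their mutual informations with $Z$ sum to at most the entropy of $Z$. That entropy is at most $MS(\ln2)/6$ nats. By Pinsker's inequality, the information about $\xi_{c,r}$ is at least $\mathbb E\beta_{c,r}^2/2$.

The average of $\mathbb E\beta_{c,r}^2$ over the array is thus at most $(\ln2)/3<1/4$. By the Cauchy–Schwarz inequality, the average of $\mathbb E|\beta_{c,r}|$ is below $1/2$. For some $c$, the right side of (4) therefore exceeds $1/(16kmM)=1/(16km^k)$. $\square$

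A belief of accuracy $\epsilon$ can be written down in $O(\log(2/\epsilon))$ bits. The cost in Theorem 3 comes from retaining the evidence that may later be needed to revise it.

## 6. Asymptotic Bounded Optimality

Spacewise asymptotic bounded optimality asks that a design match every competitor once its memory is multiplied by a constant. We can now say how close a utility-independent design comes to this standard.

**Definition 4** *For an integer $\kappa\ge1$, the loss from separation is*

$$L_k(\kappa)=\sup_{S,\,E}\ \inf_F\ \sup_U\ \bigl[V^*(U,S)-V(U,F)\bigr],$$

*where $S\ge1$, $E$ ranges over environments with $k$ outcomes, and $F$ ranges over $\kappa S$-bit filters.*

**Corollary 1** *For every fixed $k\ge2$,*

$$L_k(\kappa)=\Theta\bigl(\kappa^{-k/(k-1)}\bigr).$$

**Proof:** For the upper bound, apply Theorem 2(a) with $\epsilon$ a sufficiently large constant multiple of $\kappa^{-k/(k-1)}$. If this value is at least 1, use $L_k\le1$ instead. For the lower bound, apply Theorem 3 with $m=\lceil(6\kappa)^{1/(k-1)}\rceil$. $\square$

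No factor independent of the environment makes the loss zero, even for a single proposition. In this sense the doubt raised by Russell and Subramanian is justified. The loss does, however, fall faster than $1/\kappa$ for every fixed $k$, whatever the complexity of the percept stream.

## 7. Conclusions and Further Work

We have determined the memory cost of keeping beliefs independent of preferences, for agents that do not influence what they observe. Up to a constant depending on the number $k$ of outcomes, coming within $\epsilon$ of every bounded-optimal specialist costs a factor $\epsilon^{-(1-1/k)}$. Running a small random portfolio of specialists achieves this factor, and in the worst case no other organization of memory does better.

Several questions remain. Our construction assumes a known environment and access to near-optimal specialists, and we have not shown that a portfolio can be learned efficiently. We do not know whether the initial lottery can be removed at no cost when the number of actions is unrestricted. We have also made no attempt to optimize the dependence on $k$.

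Finally, an agent whose actions affect its percepts must decide what to observe as well as what to remember. Specialists can then no longer be run side by side on a common history, and a different analysis is needed.

## Appendix: Additional Proofs

**Proof of Lemma 1.** A *split* replaces a point of $\mathcal P$ by a two-point distribution with that point as its mean. We first reduce the lemma to the case of one split.

Given $P=p$, the law of $P'$ has finite support and mean $p$. The distributions on that support with mean $p$ form a polytope, defined by nonnegativity and $k$ linear equations. Each vertex of this polytope has at most $k$ support points. Such a distribution is reached from $p$ by at most $d$ successive splits, each separating one support point from the mean of the rest. Gains add along the sequence.

It follows that $\Gamma$ is a nonnegative combination of the gains of finitely many splits, with total weight at most $d$ and with weights independent of $f$. It is therefore enough to treat one split, with mass bound $200d^2$.

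Parametrize the segment of the split as $p(t)$ for $t_0\le t\le t_1$, where $t$ is the coordinate that varies most along it. Its direction $v=dp/dt$ lies in $H$ and has $\|v\|\le k$. Let $\alpha$ be the probability of the endpoint $p(t_0)$. Let $\omega$ be the second derivative of $t\mapsto f(p(t))$, a nonnegative measure on $(t_0,t_1)$. Then

$$\Gamma(f)=\int G\,d\omega,\qquad G(t)=\min\{\alpha(t-t_0),\,(1-\alpha)(t_1-t)\}.$$

Moreover, whenever $b\ge0$ and $t'\pm b\in[t_0,t_1]$,

$$B_f(p(t'),bv)=\int\max(0,\,b-|t-t'|)\,d\omega(t).\tag{5}$$

Both identities hold for affine functions and for hinge functions of $t$, and hence by linearity for $f(p(t))$.

Let $z(t)$ be the distance from $t$ to the complement of $(t_0,t_1)$, so that $G\le z$. Call a dyadic interval $I=[t_I,t_I+\ell)$ *admissible* if $z\ge4d\ell$ throughout $I$. The maximal admissible intervals partition $(t_0,t_1)$, and their lengths are at most $1/(8d)$. The parent of a maximal interval contains a point with $z<8d\ell$. Consequently

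$$4d\ell\le z(t_I)<10d\ell.\tag{6}$$

For each maximal interval $I$ of length $\ell$, give $\mu_\ell$ an atom of weight $G(t_I)/\ell$ at the probe

$$c=p(t_I),\qquad u=2d\ell\,v.$$

Since $t_I$ is a multiple of $\ell$, we have $c\in W_\ell$. Also $\|u\|\le2dk\ell$. By (6), there are at most $20d$ such intervals of each length, and each has weight at most $10d$. This proves the mass bound.

Let $I^*=[t_I-2d\ell,\,t_I+2d\ell]$. The function $G$ is nonnegative and concave on the interval of twice this radius about $t_I$. Hence

$$\tfrac12G(t_I)\le G(t)\le\tfrac32G(t_I)\qquad(t\in I^*).$$

By (5), $B_f(c,u/d)\ge\ell\,\omega(I)$. Summing over the maximal intervals gives

$$\int B_f(c,u/d)\,d\mu\ \ge\ \sum_IG(t_I)\,\omega(I)\ \ge\ \tfrac23\,\Gamma(f).$$

Again by (5), $B_f(c,u)\le2d\ell\,\omega(I^*)$, so

$$\int B_f(c,u)\,d\mu\ \le\ 4d\sum_I\int_{I^*}G\,d\omega.$$

If $t\in I^*$, then (6) gives $2d\ell\le z(t)\le12d\ell$. For a given $t$, this allows at most three values of $\ell$, and each value allows at most $4d+1\le5d$ intervals. Every $t$ is thus counted at most $15d$ times, and the last display is at most $60d^2\,\Gamma(f)$. $\square$

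**Proof of Lemma 2.** The polar sets

$$K_i^\circ=\{\theta\in H:|\langle\theta,u\rangle|\le1\text{ for all }u\in K_i\}$$

are compact. From their union, choose a basis $\theta_1,\dots,\theta_r$ of its span whose determinant is largest in absolute value. Here $r\le d$. By Cramer's rule, every $\theta$ in the union is a combination of the basis vectors with coefficients in $[-1,1]$.

For each $\theta_j$, select a set whose polar contains it. If $u$ lies in all the selected sets, then $|\langle\theta_j,u\rangle|\le1$ for every $j$. Hence $|\langle\theta,u\rangle|\le d$ for every $\theta$ in the union. By the bipolar theorem, $u\in dK_i$ for every $i$. $\square$
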